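# A Tight Bound for Adaptive Data Analysis with Low-Sensitivity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number $n$ of examples needed to estimate, with accuracy $\alpha$ and confidence $1-\delta$, the expectations of $k$ adaptively chosen statistics of sensitivity $1/n$. We first prove a transfer inequality for procedures whose likelihood changes little when a random block of examples is removed. It shows that $O(\sqrt k/\alpha^2+\log(1/\delta)/\alpha^3)$ examples suffice for a mechanism that masks a few examples before each query and adds bounded noise. We then prove that every mechanism needs $\Omega(\sqrt k/\alpha^2)$ examples, where the known lower bound was $\Omega(\sqrt k/\alpha+1/\alpha^2)$. Our results determine the sample complexity to be $\Theta(\sqrt k/\alpha^2)$, with no logarithmic factors, both for fixed $\delta$ and for all $\delta$ down to $e^{-\alpha\sqrt k}$. Masking cannot be dropped: a mechanism that only adds noise needs $\Omega(\sqrt{k\log(1/\delta)}/\alpha^2)$ examples.

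## 1 Introduction

A dataset is rarely analyzed only once, and each analysis is usually chosen after seeing the results of earlier ones [Dwork et al., 2015, Hardt and Ullman, 2014]. Many of the statistics computed along the way are not sample averages. The smallest training error over a class and the cross-validation score of a stable learner are two examples. Bassily et al. [2016] modelled such statistics as *low-sensitivity queries*: functions of the whole sample that move by at most $1/n$ when one example is replaced. This paper asks how large the sample must be to answer $k$ such queries when they are chosen adaptively.

The known upper bounds come from stability. Bassily et al. [2016] proved that differential privacy transfers accuracy on the sample to accuracy on the distribution, and obtained $n=\tilde O(\sqrt k/\alpha^2)$. Jung et al. [2020] gave a simpler transfer theorem. Combined with these theorems, the bounded noise of Dagan and Kur [2022] gives $n=O(\sqrt{k\log(1/(\alpha\delta))}/\alpha^2)$ in most parameter regimes. In the other direction, the fingerprinting attacks of Hardt and Ullman [2014] and Steinke and Ullman [2015] give $n=\Omega(\sqrt k/\alpha)$ using only sample averages, also called *statistical queries*. For statistical queries, the gap of $1/\alpha$ is the subject of recent work by Gribelyuk et al. [2026].

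To our knowledge, lower bounds with the extra factor $1/\alpha$ have all restricted the mechanism. Nissim et al. [2018] prove $\Omega(\sqrt k/\alpha^2)$ for mechanisms that must prevent the analyst from even *finding* an overfitted query. Lyu and Talwar [2025] require accuracy on the sample as well as on the distribution. Neither result excludes a mechanism that lets the analyst overfit and then corrects its answers. Wang et al. [2016] and Rapoport et al. [2025] prove related lower bounds in other models, with Gaussian statistics and with correlated data, respectively.

Here we close the gap for low-sensitivity queries. Every mechanism needs $\Omega(\sqrt k/\alpha^2)$ examples, and a mechanism that evaluates each query once matches this bound up to a constant. It continues to do so when the failure probability is as small as $e^{-\alpha\sqrt k}$. The gain in confidence is not available through a better analysis of noise addition. For any noise that is independent of the data, we show that the factor $\sqrt{\log(1/\delta)}$ in the earlier bound is necessary.

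Our upper bound is closest to the work of Feldman and Steinke [2018] and Blanc [2023]. They compare a mechanism with versions of itself that leave out one or many examples, and deduce bounds on mutual information. Negrea et al. [2019] use held-out examples in a similar way, and Fish et al. [2020] combine subsampling with noise for statistical queries. We control an exponential moment of this comparison, and we do so for nonlinear queries. The first phase of our general lower bound is a version of the attack of Nissim et al. [2018]. The new step is one last query, based on the secret sharing scheme of Shamir [1979], that no mechanism can answer from an overfitted sample. Codes were used to confuse a mechanism, in a different model, by Elder [2016].

## 2 Setup and Notations

Let $\mathcal S_n=(X_1,\dots,X_n)$ be drawn *i.i.d.* from an unknown distribution $\mathscr P$ on an *instance space* $\mathcal X$. A *query* is a bounded function $q:\mathcal X^n\to\mathbb R$, and its *population value* is $q(\mathscr P)=\int q\,d\mathscr P^n$. We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and all functions are taken to be measurable.

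A *mechanism* holds $\mathcal S_n$ and interacts with an *analyst* for $k$ rounds. In round $j$ the analyst chooses a query $q_j$, based on the earlier answers, and the mechanism returns $Y_j\in\mathbb R$. The analyst may know $\mathscr P$ but does not see $\mathcal S_n$. Both parties may randomize, and neither is computationally bounded.

### 2.1 Quality Assessment of Mechanisms

The error of an interaction is

$$\mathrm{err}=\max_{j\in[k]}|Y_j-q_j(\mathscr P)| .$$

A mechanism is *$(\alpha,\delta)$-accurate* for a class of queries if $\mathbb P[\mathrm{err}>\alpha]\le\delta$ for every $\mathscr P$ and every analyst who chooses queries from that class.

### 2.2 Noise Addition and Masking

A *noise-adding* mechanism returns $Y_j=q_j(\mathcal S_n)+\xi_j$, where $(\xi_1,\dots,\xi_k)$ is independent of the sample and of the analyst's coins. The joint law of the noise is arbitrary. The Gaussian and Laplace mechanisms have this form, as does that of Dagan and Kur [2022].

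To define our mechanism, fix any element $\bot\in\mathcal X$. For $s\in\mathcal X^n$ and $A\subseteq[n]$, let $s^{-A}\in\mathcal X^n$ be $s$ with the entries indexed by $A$ overwritten by $\bot$. Let

$$f(x)=\cos^2(\pi x/2)\,\mathbf 1\{|x|\le1\}.$$

This is a probability density with $(f')^2\le\pi^2f$ and $\int_{-1}^1 (f')^2/f=\pi^2$.

The *masking mechanism* has an integer parameter $r$ with $5\le r\le n$. In round $j$ it draws $r$ independent uniform indices from $[n]$ and lets $R_j$ be the set of their values. It draws $\xi_j$ independently with density $f$ and returns

$$Y_j=q_j(\mathcal S_n^{-R_j})+\frac rn\,\xi_j . \tag{1}$$

## 3 Sensitivity of Queries

**Definition 1** (Low-Sensitivity Query)**.** *A query $q$ has sensitivity $\Delta$ if $|q(s)-q(s')|\le\Delta$ whenever $s$ and $s'$ differ in one entry. It is a low-sensitivity query if this holds with $\Delta=1/n$.*

From now on, accuracy refers to the class of low-sensitivity queries. Results for general $\Delta$ follow by multiplying all errors by $n\Delta$.

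Statistical queries $s\mapsto\frac1n\sum_i\varphi(s_i)$, with $\varphi:\mathcal X\to[0,1]$, have low sensitivity, and so do their maxima and minima. For another example, take a loss in $[0,1]$ and a learning rule whose loss at any point changes by at most $\beta$ when one training example is replaced. Its cross-validation estimate has sensitivity $\beta+1/n$, for any number of folds.

A low-sensitivity query that is fixed in advance is well concentrated. The bounded differences inequality [McDiarmid, 1989] gives $\mathbb E\,e^{t(q(\mathcal S_n)-q(\mathscr P))}\le e^{t^2/(8n)}$ for all real $t$. Averaging over $t\sim\mathcal N(0,2n)$ yields

$$\mathbb E\exp\big(n\,(q(\mathcal S_n)-q(\mathscr P))^2\big)\le\sqrt2 . \tag{2}$$

Our task is to retain a version of (2) for a query that depends on the answers.

## 4 Main Tool

We need two known inequalities. The first is the exponential Efron-Stein inequality of Boucheron et al. [2003], in the removal form of Abou-Moustafa and Szepesvári [2017, Theorem 2, with $\lambda=1$ and $\theta=1/2$].

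**Theorem 1** (Exponential Efron-Stein Inequality)**.** *Let $Z$ be a bounded function of independent random variables $I_1,\dots,I_r$. For each $l$, let $Z_{-l}$ be a function of all of them except $I_l$, with $|Z-Z_{-l}|\le1$. Put $V=\sum_l(Z-Z_{-l})^2$. Then $\mathbb E\,e^{Z-\mathbb EZ}\le\mathbb E\,e^{2V}$.*

We will take $Z$ to be a log-likelihood. The left side is then the ratio of the arithmetic mean of a likelihood to its geometric mean. Geometric means are useful because of the second inequality, due to Finner [1992].

**Theorem 2** (Generalized Hölder Inequality)**.** *For each $A\subseteq[n]$, let $F_A\ge0$ be an integrable function of $\mathcal S_n$ that does not depend on the entries indexed by $A$. Let $w_A\ge0$ satisfy $\sum_{A\not\ni i}w_A\le1$ for all $i\in[n]$. Then $\mathbb E\prod_AF_A^{w_A}\le\prod_A(\mathbb EF_A)^{w_A}$.*

### 4.1 A Transfer Inequality for Random Removals

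Suppose that $Y\in\mathbb R^k$ has density $p(y|s)$ given $\mathcal S_n=s$. A *removal family* is a collection of positive functions $p_A(y|s)$, $A\subseteq[n]$, such that $p_A$ does not depend on the entries of $s$ indexed by $A$. These functions appear only in the analysis and need not integrate to one. For a random set $R\subseteq[n]$ with a fixed law, their geometric mean is

$$G(y|s)=\exp\big(\mathbb E_R\log p_R(y|s)\big).$$

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and suppose that $\mathbb P[i\in R]\ge\varepsilon$ for all $i$. Suppose also that, for all $s$ and $A$,*

$$\int p_A(y|s)\,dy\le B_0\qquad\text{and}\qquad\int\frac{p(y|s)^2}{G(y|s)}\,dy\le B_1 .$$

*If $h\ge0$ satisfies $\mathbb E\,h(\mathcal S_n,y)\le1$ for every fixed $y$, then*

$$\mathbb E\big[h(\mathcal S_n,Y)^{\varepsilon/2}\big]\le\sqrt{B_0B_1}. \tag{3}$$

An exponential moment bound for fixed $y$ therefore survives the dependence of $Y$ on the sample, with its exponent reduced by the factor $\varepsilon/2$. The geometric mean of a product is the product of the geometric means, so both conditions can be checked one query at a time. The proofs of Theorem 3 and of the lemmas below are in the Appendix.

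## 5 A Tight Bound for Low-Sensitivity Queries

Consider the masking mechanism, and let $J$ be the first round in which the largest error occurs. Then

$$\mathrm{err}\le\mathrm I+\mathrm{II}+\mathrm{III}, \tag{4}$$

where

$$\begin{aligned}
\mathrm I&=|Y_J-q_J(\mathcal S_n^{-R_J})|,\\
\mathrm{II}&=|q_J(\mathcal S_n^{-R_J})-q_J(\mathcal S_n)|,\\
\mathrm{III}&=|q_J(\mathcal S_n)-q_J(\mathscr P)|.
\end{aligned}$$

Once $\mathscr P$ and the analyst's coins are fixed, $q_J$ is a function of the answers alone. Singling it out is the monitor argument of Bassily et al. [2016], and it avoids a union bound over the rounds.

### 5.1 Upper Bounds for the Three Terms

Terms I and II are each at most $r/n$, by (1) and Definition 1. For Term III we use Theorem 3.

The natural removal family consists of the likelihoods of the masked samples. These vanish in places because the noise is bounded, so we raise them slightly. A similar floor appears in Blanc [2023]. Set

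$$\eta=\frac{40}r,\qquad g(x)=\min\{1,e^{1-|x|}\},\qquad F=f+\eta g,\qquad\sigma=\frac rn .$$

Note that $\int g=4$ and $\int F=1+4\eta$. Let $R$ have the law of $R_1$.

**Lemma 1.** *Fix $s\in\mathcal X^n$ and a low-sensitivity query $q$, and write $x_R=(y-q(s^{-R}))/\sigma$. Then*

$$\int\frac{\big(\mathbb E_RF(x_R)\big)^2}{\exp\big(\mathbb E_R\log F(x_R)\big)}\,\frac{dy}\sigma\le1+165\,\eta . \tag{5}$$

Each query thus contributes $O(1/r)$ to $\log(B_0B_1)$, while each example is masked with probability of order $r/n$. Applying Theorem 3 to (2) gives the bound on Term III.

**Lemma 2.** *Let $v=13520\,k/r^2+1/n$. For every distribution and every analyst,*

$$\mathbb E\exp\Big(\frac r4\big(\mathrm{III}^2-v\big)\Big)\le1 .$$

By Jensen's inequality, $\mathbb E\,\mathrm{III}^2\le v$. By Markov's inequality, $\mathrm{III}^2\le v+4\log(1/\delta)/r$ with probability at least $1-\delta$. Substituting into (4) proves the following.

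**Corollary 1.** *Let $E_r=2r/n+117\sqrt k/r+1/\sqrt n$. The masking mechanism satisfies $\mathbb E[\mathrm{err}]\le E_r$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{err}\le E_r+2\sqrt{\log(1/\delta)/r}.$$

The parameter $r$ balances distortion against overfitting. Taking $r$ of order $\sqrt n\,k^{1/4}$ gives expected error $O(k^{1/4}/\sqrt n)$. For the tail bound, the best choice gives an error of order $k^{1/4}/\sqrt n+(\log(1/\delta)/n)^{1/3}$.

### 5.2 Lower Bounds

We begin with the standard cost of a single query.

**Lemma 3.** *Let $\alpha\le1/60$, $\delta\le1/3$ and $|\mathcal X|\ge2$. If a mechanism is $(\alpha,\delta)$-accurate, then $n\alpha^2\ge\log(1/\delta)/325$.*

The next lemma gives the cost of adaptivity. It makes no assumption on the mechanism.

**Lemma 4.** *There are universal constants $k_0,c_0>0$ with the following property. If $k\ge k_0$, $\alpha\le1/60$ and $n\alpha^2\le c_0\sqrt k$, then there is an instance space with $\log|\mathcal X|=O(k+\log(n/\alpha))$ on which no mechanism is $(\alpha,1/3)$-accurate.*

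In the proof, the analyst uses $k-1$ statistical queries to find a set that contains about half of the population but noticeably less than half of the sample. It then shares a secret bit among the members of this set. A typical sample holds more than enough shares to recover the bit, so the bit can be encoded in the population value of a low-sensitivity query. The mechanism's own sample holds too few shares to reveal anything about it.

The last lemma shows that noise alone cannot achieve the tail bound of Corollary 1.

**Lemma 5.** *There is a universal constant $C_0$ with the following property. For all $n$, $\alpha\le1/60$ and $\delta\le e^{-325}$, there is an instance space on which every $(\alpha,\delta)$-accurate noise-adding mechanism satisfies $(k-1)\log(1/\delta)\le C_0(n\alpha^2)^2$.*

Here the analyst searches for the largest of exponentially many sample means. With probability of order $\sqrt\delta$, the largest one leads the rest by an unusually wide margin. The margin widens as competitors are eliminated, so this single rare event makes the whole search cheaper by a factor of $\log(1/\delta)$.

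### 5.3 Main Result

**Theorem 4.** *There are universal constants $c,C>0$ such that the following hold for all $n,k\ge1$, $\alpha\in(0,1/60]$ and $\delta\in(0,1/3]$.*

*(a) On every instance space, the masking mechanism with a suitable $r$ is $(\alpha,\delta)$-accurate for $k$ low-sensitivity queries whenever*

$$n\ge C\min\left\{\frac{\sqrt k}{\alpha^2}+\frac{\log(1/\delta)}{\alpha^3},\ \frac{\sqrt k}{\alpha^2\delta^2}\right\}.$$

*(b) On some finite instance space, every $(\alpha,\delta)$-accurate mechanism has*

$$n\ge c\,\frac{\sqrt k+\log(1/\delta)}{\alpha^2}.$$

*(c) On some instance space, every $(\alpha,\delta)$-accurate noise-adding mechanism has*

$$n\ge c\,\frac{\sqrt{k\log(1/\delta)}}{\alpha^2}.$$

*In particular, the sample complexity is $\Theta(\sqrt k/\alpha^2)$ for each fixed $\delta$, and also uniformly over $e^{-\alpha\sqrt k}\le\delta\le1/3$.*

*Proof.* For the first bound in (a), take $r=\lfloor\alpha n/4\rfloor$. For large $C$ we have $r\ge\max\{5,\alpha n/5\}$. Corollary 1 then gives, with probability at least $1-\delta$,

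$$\mathrm{err}\le\frac\alpha2+\frac{585\sqrt k}{\alpha n}+\frac1{\sqrt n}+2\sqrt{\frac{5\log(1/\delta)}{\alpha n}}\le\alpha .$$

For the second bound, take $r=\lfloor\alpha\delta n/4\rfloor$. The same calculation gives $\mathbb E[\mathrm{err}]\le\alpha\delta$, and Markov's inequality applies.

Part (b) combines Lemmas 3 and 4, with Lemma 3 alone sufficing when $k<k_0$. Part (c) follows from Lemma 5 when $k\ge2$ and $\delta\le e^{-325}$, and from (b) otherwise. □

For example, fix $\alpha$ and let $\delta=e^{-\sqrt k}$. The optimal sample size is then of order $\sqrt k$, the same as at constant confidence. Every noise-adding mechanism needs at least order $k^{3/4}$.

## 6 Concluding Remarks and Outlook

Theorem 4 shows that the rate $\sqrt k/\alpha^2$ of Bassily et al. [2016] is inherent to low-sensitivity queries, even for mechanisms that are allowed to correct for overfitting. A single nonlinear query at the end of the interaction is enough to force this rate. High confidence, by contrast, costs only a constant factor down to $\delta=e^{-\alpha\sqrt k}$, provided that the mechanism perturbs the input of each query as well as its output.

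We have not determined the sample complexity when $\delta$ tends to zero and is far below $e^{-\alpha\sqrt k}$. Parts (a) and (b) need not match there, and the bound of Dagan and Kur [2022] can be smaller than (a) once $\log(1/\delta)$ exceeds $\alpha^2k$. Also, the last query in Lemma 4 measures the distance to a code, and we do not claim that it can be evaluated efficiently. A version of the lower bound with efficiently computable queries would be of interest.

## Appendix

### Proof of Theorem 3

*Proof.* Fix $y$. The weights $w_A=\mathbb P[R=A]/(1-\varepsilon)$ satisfy the condition of Theorem 2. That theorem, followed by the inequality of arithmetic and geometric means, gives

$$\Big(\mathbb E\,G(y|\mathcal S_n)^{\frac1{1-\varepsilon}}\Big)^{1-\varepsilon}\le\prod_A\big(\mathbb E\,p_A(y|\mathcal S_n)\big)^{\mathbb P[R=A]}\le\sum_A\mathbb P[R=A]\;\mathbb E\,p_A(y|\mathcal S_n).$$

Since $\mathbb E\,h(\mathcal S_n,y)\le1$, Hölder's inequality shows that $\mathbb E[G(y|\mathcal S_n)\,h(\mathcal S_n,y)^\varepsilon]$ is at most the left side. Integrating over $y$, we get $\mathbb E\int Gh^\varepsilon\,dy\le B_0$. By the Cauchy-Schwarz inequality,

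$$\mathbb E\,h(\mathcal S_n,Y)^{\varepsilon/2}=\mathbb E\int p\,h^{\varepsilon/2}\,dy\le\Big(\mathbb E\int\frac{p^2}G\,dy\Big)^{1/2}\Big(\mathbb E\int Gh^\varepsilon\,dy\Big)^{1/2}\le\sqrt{B_1B_0}.\qquad\square$$

### Proof of Lemma 1

*Proof.* Let $u=1/(f+\eta)$, so that $\eta u\le1$. Since $g=1$ on the support of $f$, we have $F=g/u$. Almost everywhere,

$$|(\log F)'|^2\le\pi^2u\qquad\text{and}\qquad|(\log u)'|^2\le\pi^2u . \tag{6}$$

On $(-1,1)$ both bounds follow from $(f')^2\le\pi^2f$. Outside this interval $u=1/\eta$ is constant and $|(\log F)'|=1$, so they follow from $\eta\le8<\pi^2$. In particular, $\log F$ and $\log u$ are Lipschitz with constant $\pi/\sqrt\eta\le\sqrt r/2$.

Fix $y$, and let $I_1,\dots,I_r$ be the independent indices that form $R$. All expectations below are over these indices. Put $Z=\log F(x_R)$, and let $Z_{-l}$ be the same quantity computed without $I_l$.

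Omitting $I_l$ changes at most one entry of $s^{-R}$, so it moves $x_R$ by at most $1/(n\sigma)=1/r$. Over such a distance, $\log F$ and $\log u$ each change by at most $1/2$. Hence $|Z-Z_{-l}|\le1/2$, and (6) gives

$$V=\sum_{l=1}^r(Z-Z_{-l})^2\le r\cdot\frac{\pi^2\sqrt e\;u(x_R)}{r^2}\le\frac{\eta\,u(x_R)}2\le\frac12 .$$

Apply Theorem 1 to $Z$ and to $-Z$. Using $e^t\le1+2t$ on $[0,1]$, we obtain

$$\frac{\mathbb EF(x_R)}{\exp(\mathbb E\log F(x_R))}\le1+2\eta\,\mathbb Eu(x_R),\qquad\mathbb EF(x_R)\cdot\mathbb E\frac1{F(x_R)}=\mathbb Ee^{Z-\mathbb EZ}\cdot\mathbb Ee^{\mathbb EZ-Z}\le e^2 .$$

Let $x_0=(y-q(s))/\sigma$. Since $|x_R-x_0|\le1$ and $\log g$ is $1$-Lipschitz, we have $u(x_R)\le e\,g(x_0)/F(x_R)$. Therefore

$$\frac{(\mathbb EF(x_R))^2}{\exp(\mathbb E\log F(x_R))}\le\mathbb EF(x_R)+2\eta\,\mathbb EF(x_R)\,\mathbb Eu(x_R)\le\mathbb EF(x_R)+2e^3\eta\,g(x_0).$$

The integral of the right side with respect to $dy/\sigma$ is $1+4\eta+8e^3\eta\le1+165\eta$. □

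### Proof of Lemma 2

*Proof.* Condition on the analyst's coins. Then $q_j$ is a function of $y_1,\dots,y_{j-1}$. Where it is undefined, take it to be the zero query. With $x_{j,A}=(y_j-q_j(s^{-A}))/\sigma$, the answers have density

$$p(y|s)=\prod_{j=1}^k\sigma^{-1}\,\mathbb E_Rf(x_{j,R}).$$

Choose the removal family $p_A(y|s)=\prod_j\sigma^{-1}F(x_{j,A})$, which uses the same set $A$ in every round. Its geometric mean is

$$G(y|s)=\prod_{j=1}^k\sigma^{-1}\exp\big(\mathbb E_R\log F(x_{j,R})\big).$$

Integrate over $y_k$, then over $y_{k-1}$, and so on. This gives $\int p_A\,dy=(1+4\eta)^k$. By $f\le F$ and Lemma 1, it also gives $\int p^2/G\,dy\le(1+165\eta)^k$. So Theorem 3 applies with

$$\sqrt{B_0B_1}\le e^{169\eta k/2}=e^{3380k/r}.$$

We may take $\varepsilon=r/(2n)$, because $\mathbb P[i\in R]\ge1-e^{-r/n}\ge r/(2n)$.

The query $q_J$ is determined by $y$. By (2), the function

$$h(s,y)=2^{-1/2}\exp\big(n(q_J(s)-q_J(\mathscr P))^2\big)$$

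satisfies $\mathbb E\,h(\mathcal S_n,y)\le1$ for every $y$. Inequality (3) now reads

$$\mathbb E\exp\big(r\,\mathrm{III}^2/4\big)\le2^{r/(8n)}e^{3380k/r}\le e^{rv/4}.\qquad\square$$

### Proof of Lemma 3

*Proof.* Consider two distributions on a pair of points, giving the first point mass $1/2+2\alpha$ and $1/2-2\alpha$, respectively. Their Kullback-Leibler divergence is at most $(4\alpha)^2/(1/4-4\alpha^2)\le65\alpha^2$. Ask for the frequency of the first point. Comparing the answer with $1/2$ identifies the distribution with error probability at most $\delta$. By the data processing inequality and $\delta\le1/3$,

$$65\,n\alpha^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac15\log\frac1\delta .\qquad\square$$

### Proof of Lemma 4

*Proof.* Set

$$K=k-1,\quad w=15\alpha,\quad b=8w,\quad T=11b\sqrt K,\quad D=\frac K{16T}=\frac{\sqrt K}{21120\,\alpha},\quad U=\Big\lceil10^4\Big(n^2+\frac K{\alpha^2}\Big)\Big\rceil .$$

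Since $n\alpha^2\le c_0\sqrt k$, we can choose $k_0$ large and $c_0$ small so that

$$\frac{64(2nb^2+800)}K\le0.01,\qquad\frac n{D^2}\le0.01,\qquad\frac D2-1>2\alpha n . \tag{7}$$

**The distribution.** Let $\mathbb F$ be a prime field with $U<|\mathbb F|\le2U$. Regard the *users* $u\in[U]$ as distinct nonzero elements of $\mathbb F$, and let $\mathcal X=[U]\times\{0,1\}^K\times\mathbb F$. This space has the stated size.

Give each user independent uniform keys $\kappa_u\in\{0,1\}^K$ and $\lambda_u\in\mathbb F$. Let $\mathscr P$ be uniform on the $U$ records $(u,\kappa_u,\lambda_u)$, and let $\mathcal U$ be the set of users who appear in $\mathcal S_n$. We describe an analyst who knows the keys and against whom $\mathbb P[\mathrm{err}\le\alpha]\le0.6$, on average over the keys. The same bound then holds for some fixed keys, which proves the lemma.

**The first $K$ queries.** Each user has a score $z_u$, initially zero, and is *active* while $|z_u|\le10b\sqrt K$. Scores of inactive users are never changed. Let $A_j$ be the set of active users at the start of round $j$, and let $\nu_j=|A_j|/U$.

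In round $j$ the analyst draws $p_j$ from the density $\mu(p)=w^{-1}f((p-1/2)/w)$. It then draws independent bits $c_{u,j}\sim\mathrm{Bernoulli}(p_j)$ for $u\in A_j$. It publishes $A_j$ and the encrypted bits $e_{u,j}=c_{u,j}\oplus\kappa_{u,j}$. It asks the statistical query given by $\varphi_j(u,\kappa,\lambda)=e_{u,j}\oplus\kappa_j$ for $u\in A_j$, and $\varphi_j=0$ for other users. Thus

$$q_j(\mathscr P)=\frac1U\sum_{u\in A_j}c_{u,j}.$$

Let $\hat p_j$ be the point of $[1/2-w,1/2+w]$ nearest to $Y_j/\nu_j$, with $\hat p_j=1/2$ if $\nu_j=0$. The score of each active user is increased by

$$\zeta_{u,j}=(\hat p_j-p_j)\,\frac{c_{u,j}-p_j}{p_j(1-p_j)} .$$

Set $\zeta_{u,j}=0$ for inactive users. Since $p_j\in[1/4,3/4]$, we have $|\zeta_{u,j}|\le b$, so $|z_u|\le T$ at all times.

**The drift of the scores.** Let $\mathcal G_j$ be generated by the sample, the mechanism's coins, all variables of the earlier rounds, and the bits $e_{u,j}$ for $u\in A_j\setminus\mathcal U$. These last bits are encrypted with keys that are neither in the sample nor used earlier. Hence, given $\mathcal G_j$, the variables $p_j$ and $(c_{u,j})_{u\in A_j}$ still have the law described above. Moreover, $\hat p_j$ is then a function of the bits $c_{u,j}$ with $u\in A_j\cap\mathcal U$.

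It follows that the increments $\zeta_{u,j}$ with $u\notin\mathcal U$ are conditionally centered and uncorrelated. The final scores therefore satisfy

$$\mathbb E[z_u^2\mid\mathcal U]\le Kb^2\quad(u\notin\mathcal U),\qquad\mathbb E\Big(\sum_{u\notin\mathcal U}z_u\Big)^2\le UKb^2 . \tag{8}$$

For users in the sample we use the integration by parts behind the van Trees inequality [Gill and Levit, 1995]. Work conditionally on $\mathcal G_j$, and let $m(p)=\mathbb E[\hat p_j\mid p_j=p]$, which is a polynomial in $p$. Differentiating the Bernoulli likelihood gives $m'(p)=\mathbb E[\sum_{u\in\mathcal U}\zeta_{u,j}\mid p_j=p]$. The density $\mu$ vanishes at the endpoints of its support, and $\int(\mu')^2/\mu=\pi^2/w^2$. By the Cauchy-Schwarz and Jensen inequalities,

$$\mathbb E\sum_{u\in\mathcal U}\zeta_{u,j}=1-\int(m(p)-p)\,\mu'(p)\,dp\ge1-\frac\pi w\sqrt{\mathbb E(\hat p_j-p_j)^2}\ge\frac12-\frac5{w^2}\,\mathbb E(\hat p_j-p_j)^2 .$$

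Define $W_j=\sum_{u\in\mathcal U}\zeta_{u,j}+5(\hat p_j-p_j)^2/w^2$. Its first term has conditional second moment at most $(2w)^2\cdot16n/3\le nb^2$, and its second term is at most $20$. Thus

$$\mathbb E[W_j\mid\mathcal G_j]\ge\tfrac12,\qquad\mathbb E[W_j^2\mid\mathcal G_j]\le2nb^2+800 . \tag{9}$$

**An underrepresented set.** After round $K$ the analyst forms a set $B$ by including each user $u$ independently with probability $1/2-z_u/(2T)$. Consider the following five events.

1. At least half of the users are still active. By (8), a user outside $\mathcal U$ becomes inactive with probability at most $1/100$. By Markov's inequality, the event fails with probability at most $2(1/100+n/U)$.

2. For all $j\le K$, $|q_j(\mathscr P)-\nu_jp_j|\le\alpha/2$. By Chebyshev's inequality, this fails with probability at most $K/(U\alpha^2)$.

3. $\sum_jW_j\ge3K/8$. Apply Chebyshev's inequality to the martingale $\sum_j(W_j-\mathbb E[W_j\mid\mathcal G_j])$. By (9) and (7), the event fails with probability at most $0.01$.

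4. $|B|/U\ge1/2-1/(2n)$. The $L^2$ norm of $|B|/U-1/2$ is at most $2/\sqrt U$. Indeed, the random inclusion contributes at most $1/(2\sqrt U)$, the scores outside $\mathcal U$ at most $1/(2\sqrt U)$ by (8), and the scores in $\mathcal U$ at most $n/(2U)$. So the event fails with probability at most $16n^2/U$.

5. $|B\cap\mathcal U|\le|\mathcal U|/2-\sum_{u\in\mathcal U}z_u/(2T)+D/2$. By Chebyshev's inequality, this fails with probability at most $n/D^2\le0.01$.

The five failure probabilities sum to less than $0.1$. Let $\mathcal E$ be the event that all five hold and that the first $K$ answers have error at most $\alpha$.

On $\mathcal E$, events 1 and 2 give $|\hat p_j-p_j|\le3\alpha=w/5$ for all $j$. Event 3 then gives

$$\sum_{u\in\mathcal U}z_u\ge\frac{3K}8-\frac K5\ge\frac K8,$$

and event 5 gives $|B\cap\mathcal U|\le(n-D)/2$. Put $d=\max\{0,\lfloor(n-D)/2\rfloor\}$. On $\mathcal E$ we have

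$$|B\cap\mathcal U|\le d\le\frac{n-D}2 . \tag{10}$$

**The last query.** The analyst draws a uniform bit $\theta$ and a uniform polynomial $\psi$ over $\mathbb F$ of degree at most $d$ with $\psi(0)=\theta$. It publishes $B$ and the values $t_u=\psi(u)+\lambda_u$ for $u\in B$.

Let $\mathcal C\subseteq\mathcal X^n$ consist of the datasets $s$ for which some polynomial $\psi'$ of degree at most $d$ satisfies

$$\psi'(0)=0\qquad\text{and}\qquad\psi'(u)=t_u-\lambda\ \text{ for every entry }(u,\kappa,\lambda)\text{ of }s\text{ with }u\in B .$$

This set is nonempty and depends only on the published information. The last query is $q_k(s)=\mathrm{dist}(s,\mathcal C)/n$, where $\mathrm{dist}$ is the Hamming distance. It has sensitivity $1/n$ on all of $\mathcal X^n$.

If $\theta=0$, every dataset in the support of $\mathscr P^n$ lies in $\mathcal C$, so $q_k(\mathscr P)=0$.

If $\theta=1$, every admissible $\psi'$ differs from $\psi$ and so agrees with it at no more than $d$ points. Hence $\mathrm{dist}(s,\mathcal C)$, for $s$ in the support, is at least the number of distinct users of $B$ in $s$ minus $d$. On $\mathcal E$, the expected number of these users in a fresh sample is at least $n|B|/U-\binom n2/U\ge n/2-1$. By (10) and (7),

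$$n\,q_k(\mathscr P)\ge\frac n2-1-d\ge\frac D2-1>2\alpha n .$$

So on $\mathcal E$, an accurate last answer satisfies $Y_k\le\alpha$ if $\theta=0$ and $Y_k>\alpha$ if $\theta=1$.

Now condition on the sample, the mechanism's coins, the first $K$ rounds and $B$. These determine whether $\mathcal E$ holds; suppose that it does. By (10), there are at most $d$ values $\psi(u)$ with $u\in B\cap\mathcal U$, so they are independent and uniform for either value of $\theta$. Every other $t_u$ is masked by an independent uniform key. The published values, and hence $Y_k$, are therefore independent of $\theta$, and the last answer is accurate with conditional probability at most $1/2$.

Altogether, $\mathbb P[\mathrm{err}\le\alpha]\le0.1+1/2=0.6$. □

### Proof of Lemma 5

*Proof.* Let $\bar Z$ be the mean of $n$ independent uniform variables on $[-1/2,1/2]$. Set

$$H(t)=-\log\mathbb P[\bar Z>t],\qquad\ell=\Big\lfloor\tfrac12\log\tfrac1\delta\Big\rfloor,\qquad M=\max\Big\{0,\Big\lceil\frac{H(2\alpha)-\ell}{\log2}\Big\rceil\Big\},\qquad\Lambda=1538\,n\alpha^2 .$$

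Let $\mathscr P$ be uniform on the cube $\mathcal X=[-1/2,1/2]^{2^M}$, with coordinates indexed by the strings $a\in\{0,1\}^M$. Let $Z_a$ be the sample mean of coordinate $a$. Each $Z_a$ is a low-sensitivity query with population value zero, and the $Z_a(\mathcal S_n)$ are independent copies of $\bar Z$.

Suppose that a noise-adding mechanism is $(\alpha,\delta)$-accurate on $\mathcal X$. Lemma 3 gives $n\alpha^2\ge1$. Accuracy on $k$ zero queries shows that $\max_j|\xi_j|\le\alpha$ with probability at least $2/3$. We condition on any noise vector with this property. This does not change the law of the sample or of the analyst's coins.

**The tail of $\bar Z$.** Replace the uniform density by $1+96\alpha x$. The new law has mean $8\alpha$, and its Kullback-Leibler divergence from the uniform law is at most $768\alpha^2$. Under it, Chebyshev's inequality shows that the sample mean exceeds $4\alpha$ with probability at least $1/2$. The data processing inequality gives $768\,n\alpha^2\ge H(4\alpha)/2-\log2$, and so $H(4\alpha)\le\Lambda$.

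Convolutions and tail integrals of log-concave densities are log-concave [Prékopa, 1973], so $H$ is convex. Since also $H\ge0$,

$$H(2\alpha-\gamma)\ge H(2\alpha)-\frac{\Lambda\gamma}{2\alpha}\qquad\text{for all }\gamma\ge0 . \tag{11}$$

**The search.** The analyst builds a string $\hat a$ in stages $t=1,2,\dots$, stopping when all $M$ bits are fixed. Put

$$K_t=2^{t-1}\ell,\qquad\gamma_t=\frac{\alpha K_t}\Lambda,\qquad r_t=\Big\lceil\frac{128\Lambda^2}{K_t}\Big\rceil .$$

Stage $t$ starts with $K_t-\ell$ bits fixed and fixes the next $K_t$ bits, or all remaining bits if there are fewer. It takes place only if $K_t-\ell\le M-1$. In that case $K_t\le H(2\alpha)/\log2\le1.5\Lambda$, so $\gamma_t/2\le\alpha$ and $r_t\le129\Lambda^2/K_t$.

In stage $t$, group the strings that extend the current prefix according to their next block of bits. There are at most $2^{K_t}$ groups. In each of $r_t$ rounds, give every group $c$ an independent uniform sign $\tau_j(c)$, and let each string inherit the sign of its group. Ask the query obtained by clipping

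$$\tfrac12\Big(\max_{a\text{ with sign }+}Z_a-\max_{a\text{ with sign }-}Z_a\Big)$$

to $[-\gamma_t/2,\gamma_t/2]$, where an empty maximum is $-\infty$. This query has sensitivity $1/n$. At the end of the stage, select a group maximizing $\sum_j\tau_j(c)Y_j$, the sum being over the rounds of the stage.

After the last stage, ask the query $Z_{\hat a}$. The total number of queries is at most $1+258\Lambda^2/\ell$. Suppose that $k$ is at least this large, and fill any remaining rounds with zero queries.

**The probability of success.** Fix a string $a$ and condition on $Z_a>2\alpha$. If stage $t$ takes place, then $M\ge1$, so $2^Me^{-H(2\alpha)}\le2e^{-\ell}$. Consider the strings $a'\ne a$ that share the first $K_t-\ell$ bits of $a$. By (11), the probability that one of them has $Z_{a'}>2\alpha-\gamma_t$ is at most

$$2^{M-K_t+\ell}\,e^{-H(2\alpha)+K_t/2}\le2\cdot2^{-K_t}e^{K_t/2}\le2e^{-K_t/6}.$$

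Suppose that none does, and that the prefix found so far agrees with $a$. Let $c^*$ be the group of $a$. Every query of stage $t$ then has sample value exactly $\tau_j(c^*)\gamma_t/2$.

Given the sample and the earlier stages, and for $c\ne c^*$, the variables $(\tau_j(c^*)-\tau_j(c))Y_j$ are independent, have mean $\gamma_t/2$, and lie in $[-4\alpha,4\alpha]$. By Hoeffding's inequality, their sum is nonpositive with probability at most

$$\exp\Big(-\frac{r_t\gamma_t^2}{128\alpha^2}\Big)\le e^{-K_t}.$$

Thus stage $t$ selects a wrong group with probability at most $2^{K_t}e^{-K_t}\le e^{-K_t/6}$.

Since $\ell\ge162$, we have $\sum_t3e^{-K_t/6}\le1/2$. Hence $\mathbb P[\hat a=a\mid Z_a>2\alpha]\ge1/2$ for every $a$, and

$$\mathbb P[Z_{\hat a}>2\alpha]=\sum_a\mathbb P[\hat a=a,\ Z_a>2\alpha]\ge\tfrac12\,2^Me^{-H(2\alpha)}\ge\tfrac12e^{-\ell}\ge\tfrac12\sqrt\delta .$$

When $Z_{\hat a}>2\alpha$, the answer to that query exceeds $\alpha$, although its population value is zero. Removing the conditioning on the noise, the mechanism fails with probability at least $\sqrt\delta/3>\delta$. This contradicts its accuracy.

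We conclude that $k-1<258\Lambda^2/\ell$. Since $\ell\ge\frac13\log(1/\delta)$, the lemma holds with $C_0=774\cdot1538^2$. □
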